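\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[inline]{enumitem}
\usepackage[numbers]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cand}{\mathcal{V}}
\newcommand{\experts}{\mathcal{E}}

\title{Two Witnesses Make an Answer Key:\\
       A Short Proof of Label-Free Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An expert who errs uniformly has no preference between two wrong answers. We show that
this observation is enough to prove the identifiability theorem of Rozza, Mambelli, Motta and
Taresch: in the one-coin model with at least three candidate answers, unlabelled responses
determine every expert's reliability once three experts differ from chance, in either direction.
From two experts we build a weight whose conditional mean vanishes unless one chosen candidate
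is the true answer. The reliability of any other expert is then the weighted frequency with which
it gives that answer. The proof takes a few lines, evaluates no sum over the candidates, and
relies on no earlier result.
\end{abstract}

% ===========================================================================
\section{Introduction}
% ===========================================================================

With an answer key, an expert is easy to grade. One collects the questions whose true answer is
A and counts how often the expert says A. Without a key the counting is just as easy, and the
only difficulty is to select the questions.

\citet{rozza2026} study this problem for ensembles of language models. Their Proposition~1
says that, with $K \ge 3$ candidates and three experts who are not at chance level, the
distribution of the responses determines all the reliabilities, even if every expert is worse
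than chance. They prove it by computing two agreement moments in closed form and solving
for the parameters.

We select the questions instead. Take one expert's preference for A over B, and multiply it by a
second expert's preference for A over C. If A is wrong, then at least one of B and C is wrong too.
One of the experts is therefore comparing two wrong answers, and the product averages to zero.
Used as a weight, the product removes in expectation every question whose true answer is not A.
A third expert can now be graded as if the key were available.

This note makes two contributions.
\begin{enumerate*}[label=(\arabic*)]
\item We turn the preceding paragraph into a complete proof of the theorem, under its original
hypotheses.
\item We show that the explicit formula of \citet{rozza2026} is the resulting identity summed over
all choices of A, B and C, so the shorter proof gives up nothing.
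\end{enumerate*}

% ===========================================================================
\section{Related work}
\label{sec:related}
% ===========================================================================

\paragraph{Pairwise agreement.}
The one-coin model is a special case of the model of \citet{dawid1979}. Pairwise agreement rates
among three informative experts give their distances from chance up to a common sign.
\citet{zhang2016} and, for binary answers, \citet{bonald2017} fix the sign by assuming that the
experts beat chance on average. \citet{ma2020} treat the case in which only some pairs of experts
share questions, again with a condition that fixes the sign.

\paragraph{Third-order information.}
Kruskal's uniqueness theorem \cite{kruskal1977} identifies general latent-class models under rank
conditions, up to a permutation of the classes \cite{allman2009}. To use it here, one would also have
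to exclude the permutations and deal with candidates that are never correct. The simplest earlier
proof of the full statement that we know is the direct one in Appendix~E of \citet{rozza2026}.
We keep its plan of grading one expert by means of two others, through a ratio of a third-order to a
second-order statistic. What we replace is the statistics, and with them the calculation.

\paragraph{Linear invariants and anchor points.}
The cancellation we use goes back to Lake's invariants in phylogenetics \cite{lake1987}, generalised
by \citet[Proposition~7]{casanellas2017}. There, two differences are taken over \emph{disjoint} pairs of
states, and their product has mean zero whatever the hidden state. We let the two pairs share one
state, so that exactly that hidden state survives. The resulting weight does the job of an anchor
point in learning with noisy labels \cite{liu2016,patrini2017}, that is, an instance whose class is
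certain and from which noise rates can be read off. Here no such instance needs to exist. We are not
aware of an earlier proof of identifiability along these lines.

% ===========================================================================
\section{Method}
\label{sec:method}
% ===========================================================================

Section~\ref{sec:model} recalls the model. Section~\ref{sec:proof} states the theorem and contains
its whole proof.

\subsection{The model}
\label{sec:model}

A random question $q$ comes with a set of candidates $\cand(q)$, specified by the task, and a latent
true answer $z \in \cand(q)$. We fix a size $K$ with $P(|\cand(q)| = K) > 0$ and condition on this event
throughout. The candidates of each question are numbered $1, \dots, K$, say in lexicographic order.
The law of $(z,q)$ is unknown and arbitrary.

Each expert $e$ in a finite pool $\experts$ has a reliability $\pi_e \in [0,1]$, the same for all
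questions. It gives a fixed number $n_e \ge 1$ of answers. Given $(z,q)$, each of them equals $z$ with
probability $\pi_e$ and is otherwise uniform over the wrong candidates. The fraction $p_e(v)$ of its
answers that equal $v$ therefore satisfies
\begin{equation}
  \E[p_e(v) \mid z,q] \;=\;
  \begin{cases}
    \pi_e, & v = z,\\[2pt]
    \dfrac{1-\pi_e}{K-1}, & v \ne z.
  \end{cases}
  \label{eq:emission}
\end{equation}
Write $s_e$ for the first of these two values minus the second. It is zero exactly when $\pi_e = 1/K$.

\subsection{Selecting the questions without labels}
\label{sec:proof}

\begin{proposition}[Label-free identifiability; {\cite[Proposition~1]{rozza2026}}]
\label{prop:ident}
Let $K \ge 3$, and let the $p_e$ be conditionally independent given $(z,q)$. Suppose that
$\pi_e \ne 1/K$ for three or more experts. Then the joint law of $(p_e)_{e \in \experts}$ determines the
whole vector $\pi$.
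\end{proposition}

\begin{proof}
Fix an expert $k$, and choose two other experts $i \ne j$ with $s_i s_j \ne 0$. Choose three distinct
candidates $v,u,w$ with $P(z = v) > 0$, and put
\begin{equation}
  W \;=\; \bigl(p_i(v) - p_i(u)\bigr)\,\bigl(p_j(v) - p_j(w)\bigr).
  \label{eq:weight}
\end{equation}
Given $(z,q)$, the two factors are independent. If $z = v$, their means are $s_i$ and $s_j$. If
$z \ne v$, at least one factor compares two wrong answers, and its mean is zero by
\eqref{eq:emission}. Hence
\begin{equation}
  \E[W \mid z,q] \;=\; s_i s_j\, \mathbf{1}\{z = v\},
  \label{eq:select}
\end{equation}
and in particular $\E[W] \ne 0$. Since $p_k(v)$ is conditionally independent of $W$ and has
conditional mean $\pi_k$ when $z = v$,
\begin{equation}
  \E[W\,p_k(v)] \;=\; \pi_k\, \E[W].
  \label{eq:grade}
\end{equation}
The conditions $s_i s_j \ne 0$ and $P(z=v) > 0$ served only to make $\E[W]$ nonzero, so
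\eqref{eq:grade} holds for all reliabilities and all laws of $(z,q)$. Any parameters that give the
same law of $(p_e)$ give the same two expectations, and therefore the same $\pi_k$.
\end{proof}

\begin{remark}
The expert being graded need not follow the one-coin model. If $Y$ is any bounded observable that is
conditionally independent of $(p_i,p_j)$ given $(z,q)$, then \eqref{eq:select} gives
$\E[WY] = s_i s_j\,\E[Y\,\mathbf{1}\{z=v\}]$, so
\[
  \frac{\E[WY]}{\E[W]} \;=\; \E[Y \mid z = v].
\]
Two one-coin experts who differ from chance thus determine the answer distribution of an arbitrary
conditionally independent third expert, given each true answer that occurs.
\end{remark}

% ===========================================================================
\section{Results}
\label{sec:results}
% ===========================================================================

Section~\ref{sec:comparison} sets the proof against the original one, and
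Section~\ref{sec:closed} recovers the original formula. Neither is needed for
Proposition~\ref{prop:ident}.

\subsection{The comparison}
\label{sec:comparison}

\paragraph{What is removed.}
The original proof centres the frequencies, $x_e(v) = p_e(v) - 1/K$, and rewrites their conditional
means in terms of $s_e$. It then introduces
\[
  A^2_{ij} = \E \sum_v x_i(v)x_j(v),
  \qquad
  A^3_{ijk} = \E \sum_v x_i(v)x_j(v)x_k(v),
\]
and evaluates each by adding the contributions of the true answer and of the $K-1$ wrong ones. This
gives $\frac{K-1}{K}s_is_j$ and $\frac{(K-1)(K-2)}{K^2}s_is_js_k$. Finally it divides, solves for
$s_k$, and converts back to $\pi_k$. In our proof the case $z \ne v$ contributes nothing. The centring,
both moment evaluations and the change of parameters disappear, and $\pi_k$ appears directly as the
mean of $p_k(v)$ when $v$ is true.

\paragraph{What is explained.}
In the original proof, $K \ge 3$ is needed because a factor $K-2$ comes out of the third moment.
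Here it is needed because $v$ must have two different rivals: if $u = w$, the questions with $z = u$
would survive as well. It is also clear why nobody has to beat chance. A weighted average does not
change when the weights are multiplied by a nonzero constant, so the sign and size of $s_is_j$ in
\eqref{eq:select} are irrelevant.

\subsection{The closed form}
\label{sec:closed}

Equation~\eqref{eq:grade} is already explicit: $\pi_k = \E[W p_k(v)]/\E[W]$ for any distinct $i,j,k$
and distinct $v,u,w$ with $\E[W] \ne 0$, a condition that involves no labels. Summing over the triples
of candidates gives a version that does not refer to their numbering.

\begin{proposition}[The symmetric formula; {\cite[Appendix~E]{rozza2026}}]
\label{prop:closed}
In the setting of Proposition~\ref{prop:ident}, let $i,j,k$ be distinct experts with $s_is_j \ne 0$.
Then $A^2_{ij} \ne 0$ and
\[
  \pi_k \;=\; \frac{1}{K} + \frac{K-1}{K-2}\,\frac{A^3_{ijk}}{A^2_{ij}}.
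\]
\end{proposition}

The summation is carried out in Appendix~\ref{app:closed}.

% ===========================================================================
\section{Conclusion}
% ===========================================================================

Reliabilities are identifiable without labels because two experts can stand in for the labels. The
product of their preferences for one candidate over two different rivals is, in conditional mean, a
nonzero multiple of the indicator that this candidate is true. Every other expert can be graded
against it.

\section{AI usage}
This note, including its proofs, was produced by an AI system (Claude).

\section*{Limitations}

The theorem is due to \citet{rozza2026}, and only the proof is offered as new. Like theirs, it concerns
supports specified by the task, and does not cover supports read off the experts' answers or errors that
remain correlated given $(z,q)$. It is a statement about the population law. We make no claim about the
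statistical efficiency of the ratio in \eqref{eq:grade}, or about the convergence of EM.

\appendix

% ===========================================================================
\section{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}
% ===========================================================================

\begin{proof}
Write $W_{vuw}$ for the weight \eqref{eq:weight}, which is unchanged when each $p_e$ is replaced by
$x_e$. Let $W_v$ be its sum over the pairs $(u,w)$ with $v,u,w$ distinct, and let
$S = \sum_u x_i(u)x_j(u)$. Terms with $u = v$ or $w = v$ vanish, so $W_v$ is the sum over all pairs
$(u,w)$ minus the sum over $u = w$. Since $\sum_u x_e(u) = 0$,
\[
  W_v \;=\; K^2 x_i(v)x_j(v) - \bigl(K x_i(v)x_j(v) + S\bigr)
      \;=\; K(K-1)\,x_i(v)x_j(v) - S.
\]
It follows that
\[
  \E\sum_v W_v = K(K-2)\,A^2_{ij},
  \qquad
  \E\sum_v W_v\,x_k(v) = K(K-1)\,A^3_{ijk}.
\]
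By \eqref{eq:select}, the first expectation equals $(K-1)(K-2)s_is_j$, which is nonzero. By
\eqref{eq:grade}, applied to every triple of distinct candidates, the second is $\pi_k - 1/K$ times
the first. Dividing gives the formula.
\end{proof}

\end{document}
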